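# THE UNGROUPED DORFMAN–ALF LIKELIHOOD AND THE PROBABILITY OF THE RANKS

Claude

*Autonomous unpublished manuscript*

The binormal model for the receiver operating characteristic (ROC) curve, like other transformation models, has two natural likelihoods for $N$ continuous observations. One is the Dorfman–Alf likelihood with each observation in its own category, maximized over $N-1$ cutpoints. The other is the probability of the observed ranks. We show that, apart from the factor $N^N/N!$, their ratio is bounded above and below for every sample size and every ordering of the data, and that their scores differ by a bounded amount. We assume that there are no ties, that the latent parameters lie in a compact set, and that on some common scale the latent densities are smooth and log-concave with asymptotically exponential tails. This covers the normal and logistic location–scale models and proportional hazards. Next we give a formula for the probability of a rank order whose relative error tends to zero uniformly over all orderings. Finally, for bounded covariates and an identifiable parameter with nonsingular efficient information, we show that the ungrouped Dorfman–Alf estimator is semiparametrically efficient without truncation of the response. It lies within $O_p(1/N)$ of the maximum rank likelihood estimator, and its likelihood ratio statistic satisfies Wilks' theorem and a finite-sample tail bound.

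*Key words and phrases.* Binormal model, incidental parameters, profile likelihood, rank-order probability, ROC curve, transformation model.

## 1. Introduction

Suppose that a continuous marker is measured on $m$ healthy and $n$ diseased subjects, and let $N=m+n$. In the binormal model an unknown increasing transformation $H$ makes the healthy readings $N(0,1)$ and the diseased readings $N(\mu,\sigma^2)$. The ROC curve is then determined by $(\mu,\sigma)$.

Dorfman and Alf (1969) fitted this model to ordered categories by maximum likelihood, treating the cutpoints as nuisance parameters. Hsieh and Turnbull (1996) studied their estimator for a fixed grouping. They argued heuristically that a suitably refined grouping recovers all the semiparametric information. They also observed that the empirical ROC curve, which records the ranks, is a maximal invariant and hence a natural basis for inference.

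These two suggestions lead to two likelihoods. Arrange the observations in increasing order, and let $F_i$ be the latent distribution that the model assigns to the subject of rank $i$. The finest possible grouping gives

$$
M=\max_{z_1<\cdots<z_{N-1}}\ \prod_{i=1}^N\{F_i(z_i)-F_i(z_{i-1})\},\qquad z_0=-\infty,\ z_N=\infty. \tag{1}
$$

Reduction by invariance gives

$$
P=\Pr(X_1<\cdots<X_N),\qquad X_i\sim F_i\ \text{independent}. \tag{2}
$$

The first is widely used. Up to a factor free of the parameters, it is the criterion of the LABROC4 algorithm of Metz, Herman and Shen (1998). In regression it is the profile likelihood of the cumulative probability model [Liu, Shepherd, Li and Harrell (2017)]. But it has almost as many nuisance parameters as observations, and in such problems the profile score can have a bias of order $N$ [Neyman and Scott (1948)]. The second is a true likelihood, free of nuisance parameters, but it is an $N$-fold integral.

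Our main result is that the two are essentially the same function. Let $F_i=F_{\gamma_i}$ belong to a compact family satisfying Condition A of Section 2. Then, with $C$ depending only on the family,

$$
e^{-C}\le \frac{N!\,P}{N^N M}\le e^{C}\qquad\text{for all } N \text{ and all } \gamma_1,\dots,\gamma_N. \tag{3}
$$

Moreover, the logarithm of this ratio is Lipschitz in $(\gamma_1,\dots,\gamma_N)$ for the maximum norm, with a constant free of $N$. These statements are deterministic. They hold whether or not the model is correct, and however many regression coefficients determine the $\gamma_i$. We also evaluate the ratio. Uniformly in $\gamma_1,\dots,\gamma_N$,

$$
P=\{1+o(1)\}\,\sqrt{2\pi}\;M\;\frac{\lambda_1\cdots\lambda_{N-1}}{\sqrt{\det J}}\,\exp\Big\{\sum_{i=2}^{N-1}\frac{u_i}{2}\coth\frac{u_i}{2}\Big\}. \tag{4}
$$

Here $z$ is the maximizer in (1), $J$ is the tridiagonal observed information matrix of the cutpoints, $f_i$ is the density of $F_i$, and

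$$
\lambda_i=\frac{f_i(z_i)}{F_i(z_i)-F_i(z_{i-1})},\qquad u_i=\operatorname{logit}F_i(z_i)-\operatorname{logit}F_i(z_{i-1}).
$$

Thus a Dorfman–Alf fit supplies the rank likelihood with vanishing relative error.

The closest precedent is the proportional hazards model, where both likelihoods are explicit products. Kalbfleisch and Prentice (1973) identified Cox's likelihood with (2), Johansen (1983) obtained it as a profile likelihood, and Bailey (1984) proved that the Cox and full maximum likelihood estimators are asymptotically equivalent. For other models, (2) has been studied on the logarithmic scale [Berk and Savage (1968)], approximated near the null hypothesis [Pettitt (1982)] and simulated [Doksum (1987), Zou and Hall (2000)]. We know of no earlier version of (3) or (4) for normal or logistic errors.

First-order theory has treated the two likelihoods separately. Bickel and Ritov (1997) proved local asymptotic normality of the ranks in transformation models; see also Hoff, Niu and Wellner (2014) and Hoff and Basu (2026). For the binormal model, Cai and Moskowitz (2004) proposed a profile likelihood estimator as fully efficient, and Zhou and Lin (2008) studied the semiparametric maximum likelihood estimator and its normal limit. The general efficiency theorems of Murphy, Rossini and van der Vaart (1997) and Zeng and Lin (2007) use a finite follow-up time. The theory for (1) in Li, Tian, Zeng and Shepherd (2023) censors the response at two fixed bounds. Our comparison needs no truncation, and it transfers finite-sample properties from $P$ to $M$ as well as asymptotic ones.

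In the next section we describe the fitted cutpoints. In Section 3 we prove (3) and (4). Section 4 treats estimation and testing, and Section 5 returns to the ROC curve.

## 2. The Dorfman–Alf likelihood for ungrouped data

### 2.1. Assumptions and examples

Let $\{F_\gamma:\gamma\in\Gamma\}$ be a family of continuous distributions, where $\Gamma$ is a compact convex subset of a Euclidean space. Write $\langle x\rangle=1+|x|$. Primes denote derivatives in $x$.

**CONDITION A.** After an increasing diffeomorphism of the latent scale, the same for all $\gamma$, the distribution $F_\gamma$ has a density $f_\gamma=e^{-V_\gamma}$ on $\mathbb R$. The function $V_\gamma(x)$ is smooth in $(\gamma,x)$, $V_\gamma''>0$, and for some $\delta\in(0,1]$ and $K<\infty$,

$$
V_\gamma''+|\nabla_\gamma V_\gamma''|+|\nabla^2_\gamma V_\gamma''|+\langle x\rangle|V_\gamma'''|\le K\langle x\rangle^{-1-\delta}. \tag{5}
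$$

A change of scale leaves $P$, $M$, the $u_i$ and $\prod\lambda_i/\sqrt{\det J}$ unchanged. We therefore work on the scale of Condition A, although (4) may be computed on the original one.

The letters $c,C,N_0$ denote positive constants depending only on the family. They may change from line to line, and $\asymp$ denotes equality up to such constants. By (5) and compactness:

- $V'$, $\nabla_\gamma V'$ and $\nabla_\gamma^2V'$ are bounded;
- $V''$ is bounded away from zero on bounded sets;
- $\operatorname{sign}(x)V'(x)\ge c$ for $|x|\ge C$.

In particular $f\asymp\min(F,1-F)$. We often combine (5) with the inequality $\langle x+y\rangle^{-a}\le\langle x\rangle^{-a}\langle y\rangle^{a}$ for $a>0$.

*Logistic errors.* The location–scale family satisfies Condition A on its own scale, since the left side of (5) decays exponentially.

*Proportional hazards.* Write an exponential variable of rate $r$ as $\log(1+e^X)$. The density of $X$ has $V''(x)=(r+1)e^x/(1+e^x)^2$, so Condition A holds.

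*Normal errors.* Define $\Psi$ by $\Psi''(x)=(1+x^2)^{-3/4}$ and $\Psi(0)=\Psi'(0)=0$. Put $\tau(x)=\operatorname{sign}(x)\sqrt{2\Psi(x)}$. This is a smooth function with $\tau'\asymp\langle x\rangle^{-1/2}$ and $\tau^{(j)}=O(\langle x\rangle^{1/2-j})$. Write an $N(\mu,\sigma^2)$ variable as $B\tau(X)$. The density of $X$ has

$$
V''=\sigma^{-2}(B^2\Psi''-\mu B\tau'')-(\log\tau')''.
$$

If $(\mu,\log\sigma)$ is bounded and the constant $B$ is large, the term containing $\Psi''$ dominates everywhere. Condition A then holds with $\delta=1/2$.

### 2.2. The fitted cutpoints

Fix $N\ge2$ and $\gamma_1,\dots,\gamma_N\in\Gamma$, and write $f_i=e^{-V_i}$. Let $L(z)$ be the product in (1), and let $p_i$ be its factors. The function $L$ is continuous on the compact set $-\infty\le z_1\le\cdots\le z_{N-1}\le\infty$ and vanishes on its boundary. It therefore has an interior maximizer, denoted by $z$ from now on. We call $(z_{i-1},z_i)$ cell $i$ and write $D_i$ for its length.

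The likelihood equations are

$$
f_i(z_i)/p_i=f_{i+1}(z_i)/p_{i+1}=\lambda_i,\qquad 1\le i<N. \tag{6}
$$

They say that the function $\rho$, equal to $f_i/p_i$ on cell $i$, is continuous. It gives mass one to each cell. With $\lambda_0=\lambda_N=0$, we have

$$
a_i:=\int_{z_{i-1}}^{z_i}V_i'\rho\,dx=\lambda_{i-1}-\lambda_i. \tag{7}
$$

For $1\le i\le N$ put

$$
\nu_i=\min(i,N+1-i),\qquad \ell_i=\log(eN/\nu_i),\qquad \varepsilon_i=\ell_i^{-1-\delta}.
$$

Summation over dyadic ranges of $\nu_i$ gives, for $0<\eta\le1$,

$$
\sum_i\ell_i\le CN,\qquad \sum_{\nu_i\le\eta N}\frac{\varepsilon_i}{\nu_i}\le \frac{C}{\{\log(e/\eta)\}^{\delta}},\qquad \sum_i\frac{\varepsilon_i}{\nu_i^2}\to0\ \text{ as }N\to\infty. \tag{8}
$$

**LEMMA 2.1.** *We have $\lambda_i\asymp\nu_i$ and $\langle z_i\rangle\asymp\ell_i$. On each bounded cell, $\rho\asymp\nu_i$ and $D_i\asymp1/\nu_i$. If $N\ge N_0$, then on the two unbounded cells $ce^{-Cy}\le\rho\le Ce^{-cy}$, where $y$ is the distance to the endpoint.*

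**PROOF.** On cell $i$, $(\log\rho)'=-V_i'$. Hence $\log\rho$ is Lipschitz, and outside a fixed interval it decreases at a rate at least $c$ as $|x|$ grows. It follows that $\rho(x)\asymp\int_{-\infty}^x\rho$ for $x\le0$ and $\rho(x)\asymp\int_x^\infty\rho$ for $x\ge0$. The total mass is $N$, so each half-line has mass of order $N$, and

$$
cNe^{-C|x|}\le\rho(x)\le CNe^{-c|x|}.
$$

The masses on the two sides of $z_i$ are $i$ and $N-i$. This proves the first two assertions.

On a bounded cell, log-concavity gives $\rho\ge\min(\lambda_{i-1},\lambda_i)$, so $D_i\le C/\nu_i$. The Lipschitz property then gives $\rho\asymp\nu_i$, and hence $D_i\asymp1/\nu_i$. For large $N$ the unbounded cells lie outside the fixed interval, which gives the last assertion. □

Let $J$ be the Hessian of $-\log L$ at $z$. Differentiating twice and using (6) and (7), we obtain

$$
y^TJy=\sum_{i=2}^{N-1}\kappa_i(y_i-y_{i-1})^2+\sum_{i=1}^{N-1}\omega_iy_i^2, \tag{9}
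$$

where $\kappa_i=\lambda_{i-1}\lambda_i$, $\omega_i=\alpha_i+\beta_{i+1}$ and

$$
\alpha_i=\lambda_i\{V_i'(z_i)-a_i\},\qquad \beta_i=\lambda_{i-1}\{a_i-V_i'(z_{i-1})\},\qquad \alpha_N=\beta_1=0.
$$

Since $a_i$ is an average of the increasing function $V_i'$ over cell $i$, each $\omega_i$ is positive. So $J$ is positive definite. Also $\log L$ is concave, because the logarithm of an interval probability under a log-concave density is concave in the endpoints [Pratt (1981)]. Thus $z$ is unique, and by the implicit function theorem it is smooth in the parameters.

For the rest of this section let $N\ge N_0$. Lemma 2.1 and (5) give

$$
\kappa_i\asymp\nu_i^2,\qquad \alpha_i+\beta_i\le C\varepsilon_i,\qquad \omega_i\ge c\ \text{ if }\nu_i\ge N/4. \tag{10}
$$

Now move $(\gamma_1,\dots,\gamma_N)$ along a straight line in $\Gamma^N$ with $\max_i|\dot\gamma_i|\le1$. A dot denotes the total derivative along this line. We write $A=O^*(B)$ to mean $|A|+|\dot A|\le CB$.

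**LEMMA 2.2.** *We have $z_i=O^*(\ell_i)$, and $D_i=O^*(1/\nu_i)$ for the bounded cells.*

**PROOF.** With $z$ held fixed, the derivative of $f_i(z_i)/p_i$ is

$$
\lambda_i\int_{z_{i-1}}^{z_i}\{\dot V_i(x)-\dot V_i(z_i)\}\rho(x)\,dx,
$$

where $\dot V_i$ is taken at a fixed argument. This is bounded, by Lemma 2.1 and the boundedness of $\dot V_i'$. The same holds for $f_{i+1}(z_i)/p_{i+1}$. Differentiating (6) therefore shows that every component of $J\dot z$ is bounded.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $|\dot z_i|\le Ch_i$, where $h=J^{-1}(1,\dots,1)^T\ge0$. For any vector $y$, (9) gives

$$
\sum_{j<i}(Jy)_j=\sum_{j<i}\omega_jy_j-\kappa_i(y_i-y_{i-1}),\qquad 2\le i\le N, \tag{11}
$$

the last term being absent when $i=N$.

Take $y=h$. The case $i=N$ gives $\sum\omega_jh_j=N-1$. By (10), $h_k\le C$ for some $k$ with $\nu_k\ge N/4$. For $i\le k$, (11) gives $h_{i-1}-h_i\le i/\kappa_i\le C/i$. Summing, we find $h_i\le C\ell_i$ for $i\le k$. The indices $i>k$ are treated symmetrically.

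Next take $y=\dot z$ in (11). Since $\omega_j\ell_j\le C$, we get $\kappa_i|\dot D_i|\le Ci$. Summing from the other end gives the bound $C(N+1-i)$. Thus $|\dot D_i|\le C/\nu_i$. □

Put $b_i=z_i$ for $i<N$ and $b_N=z_{N-1}$. Define the convex functions

$$
R_i(y)=V_i(b_i+y)-V_i(b_i)-a_iy.
$$

Also let $\chi(v)=(v/2)\coth(v/2)$, and let $v_i=\log(\lambda_i/\lambda_{i-1})$ for $2\le i\le N-1$.

**LEMMA 2.3.** *With $y$ held fixed,*

$$
R_i'(0)=O^*(\varepsilon_i/\nu_i),\qquad R_i''(y)=O^*(\varepsilon_i\langle y\rangle^3). \tag{12}
$$

*Furthermore $\lambda_i=O^*(\nu_i)$, $v_i=O^*(1/\nu_i)$ and, for $2\le i\le N-1$,*

$$
\lambda_{i-1}D_i=\chi(v_i)-v_i/2+O^*(\varepsilon_i/\nu_i^2). \tag{13}
$$

**PROOF.** The derivative of $V_i''(b_i+y)$ along the line is $\dot V_i''+V_i'''\dot b_i$. So the second part of (12) follows from (5) and Lemmas 2.1 and 2.2. Similarly $V_i'(b_i)=O^*(1)$. Hence $U_i(y)=V_i(b_i+y)-V_i(b_i)$ is $O^*(|y|\langle y\rangle^4)$. By (7),

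$$
R_i'(0)=-\frac{\int\{U_i'(y)-U_i'(0)\}e^{-U_i(y)}\,dy}{\int e^{-U_i(y)}\,dy},
$$

where both integrals are over cell $i$ translated by $-b_i$.

For a bounded cell, substitute $y=-D_is$ with $0\le s\le1$. By Lemma 2.2, the term in braces is $O^*(\varepsilon_i/\nu_i)$, while the exponential is $O^*(1)$ and bounded below. For an unbounded cell the domain is a fixed half-line, on which $ce^{-C|y|}\le e^{-U_i(y)}\le Ce^{-c|y|}$. The exponential absorbs the powers of $\langle y\rangle$. This proves (12).

It follows that $a_i=O^*(1)$, so $\lambda_i=-\sum_{j\le i}a_j=\sum_{j>i}a_j$ is $O^*(\nu_i)$. Also $v_i=U_i(-D_i)=O^*(1/\nu_i)$.

On a bounded cell, the integral form of the error of linear interpolation gives

$$
\log\rho(z_{i-1}+D_is)=\log\lambda_{i-1}+v_is+O^*(\varepsilon_i/\nu_i^2).
$$

The cell has mass one, so $\lambda_{i-1}D_i=v_i/(e^{v_i}-1)+O^*(\varepsilon_i/\nu_i^2)$. Since $v/(e^v-1)=\chi(v)-v/2$, this is (13). □

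## 3. The probability of a rank order

### 3.1. Comparison of the two likelihoods

The spacings in (2) are not approximately normal, so we do not expand the integrand about its maximum. Instead we make an exponential change of measure, under which the spacings are independent exponential variables with rates $\lambda_i$. The likelihood equations then make $M$ appear as an exact factor.

Let $E_1,\dots,E_{N-1}$ be independent standard exponential variables, and let $i_0=\lceil N/2\rceil$. Define

$$
\xi_{i_0}=0,\qquad \xi_{i+1}-\xi_i=E_i/\lambda_i-(b_{i+1}-b_i),
$$

$$
R(t)=\sum_{i=1}^NR_i(t/\sqrt N+\xi_i),\qquad Q=\int_{-\infty}^\infty \mathrm E\,e^{-R(t)}\,dt.
$$

**LEMMA 3.1.** *For $N\ge N_0$,*

$$
\frac PM=\Big(\frac{\lambda_1\lambda_{N-1}}N\Big)^{1/2}Q\,\exp\Big\{\sum_{i=2}^{N-1}\chi(v_i)+O^*\Big(\sum_i\frac{\varepsilon_i}{\nu_i^2}\Big)\Big\}. \tag{14}
$$

*Here $Q\asymp1$, and $Q$ is Lipschitz along the line with constant $C$. In addition, for every $N$,*

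$$
\sum_i\mathrm E\big(\langle X_i\rangle\mid X_1<\cdots<X_N\big)\le CN. \tag{15}
$$

**PROOF.** By (7) and summation by parts,

$$
\sum_iV_i(x_i)=\sum_iV_i(b_i)+\sum_{i=1}^{N-1}\lambda_i(x_{i+1}-x_i)-\sum_{i=2}^{N-1}\lambda_{i-1}D_i+\sum_iR_i(x_i-b_i).
$$

By (6), $\prod f_i(b_i)=M\lambda_{N-1}\prod_{i<N}\lambda_i$. In the integral (2), use the variables $E_i=\lambda_i(x_{i+1}-x_i)$ and $t=\sqrt N(x_{i_0}-b_{i_0})$. We obtain the exact identity

$$
P=M\,\lambda_{N-1}N^{-1/2}\,Q\,\exp\Big(\sum_{i=2}^{N-1}\lambda_{i-1}D_i\Big).
$$

Now (14) follows from (13), since $\sum v_i=\log(\lambda_{N-1}/\lambda_1)$.

To study $Q$, note from Lemma 2.3 that

$$
\xi_{i+1}-\xi_i=(E_i-1)/\lambda_i+O^*(\nu_i^{-2}),\qquad 1/\lambda_i=O^*(1/\nu_i). \tag{16}
$$

The Marcinkiewicz–Zygmund inequality gives $\|\xi_i\|_p+\|\dot\xi_i\|_p\le C_p\nu_i^{-1/2}$ for each finite $p$. By (12),

$$
R_i(y)=O^*\big(\varepsilon_i\{|y|/\nu_i+y^2\langle y\rangle^3\}\big),\qquad |R_i'(y)|\le C\varepsilon_i\{1/\nu_i+|y|\langle y\rangle^3\}.
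$$

Consequently the $i$th term of $R(t)$ and its total derivative both have $L_2$ norm at most

$$
C\langle t\rangle^5\varepsilon_i/\nu_i. \tag{17}
$$

By (8), $\|R(t)\|_2+\|\dot R(t)\|_2\le C\langle t\rangle^5$. Jensen's inequality, applied for $|t|\le1$, gives $Q\ge c$.

We next bound $R(t)$ from below. For a bounded cell, (7) shows that $R_i$ has its minimum in $[-D_i,0]$. So

$$
R_i\ge-|R_i'(0)|D_i\ge-C\nu_i^{-2}.
$$

For the first cell, $\log F_1$ is concave with slope $\lambda_1$ at $z_1$, and $f_1\le CF_1$. Therefore

$$
e^{-R_1(y)}=\frac{f_1(z_1+y)e^{-\lambda_1y}}{f_1(z_1)}\le\frac{CF_1(z_1)}{f_1(z_1)}=\frac C{\lambda_1}\le C.
$$

The last cell is symmetric.

If $\nu_i\ge N/4$, more is true, because $R_i''\ge c$ on $[-1,1]$ and $|R_i'(0)|\le C/N$. Let $q(y)=y^2/2$ for $|y|\le1$ and $q(y)=|y|-1/2$ otherwise. For large $N$ we then have $R_i\ge cq-C/N^2$. Let $\bar\xi$ be the average of $\xi_i$ over these indices. Convexity of $q$ and the inequality $Nq(y)\ge\sqrt N|y|-1/2$ give

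$$
R(t)\ge c\,|t+\sqrt N\bar\xi|-C.
$$

All moments of $\sqrt N\bar\xi$ are bounded. Hence, for every $p$,

$$
e^{-R(t)}\le C,\qquad \|e^{-R(t)}\|_2\le C_p\langle t\rangle^{-p}. \tag{18}
$$

Thus $Q\le C$ and $\int\mathrm E|\dot R(t)|e^{-R(t)}dt\le C$. The latter bound gives the Lipschitz property.

Finally, the same change of variables shows that the conditional mean of $|X_i-b_i|$, given the ordering, is

$$
Q^{-1}\int\mathrm E\,|t/\sqrt N+\xi_i|\,e^{-R(t)}dt\le C.
$$

Since $\sum\langle b_i\rangle\le C\sum\ell_i\le CN$, (15) follows. For $N<N_0$ it holds because $P\ge c$ and $\mathrm E\langle X_i\rangle\le C$. □

**THEOREM 3.2.** *Assume Condition A, and put $A_N(\gamma_1,\dots,\gamma_N)=N!\,P/(N^NM)$. There is a constant $C$, depending only on the family, such that for all $N$ and all $\gamma_i,\tilde\gamma_i\in\Gamma$,*

$$
|\log A_N(\gamma_1,\dots,\gamma_N)-\log A_N(\tilde\gamma_1,\dots,\tilde\gamma_N)|\le C\max_i|\gamma_i-\tilde\gamma_i|.
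$$

*Moreover $|\log A_N(\gamma_1,\dots,\gamma_N)|\le C\max_{i,j}|\gamma_i-\gamma_j|$. In particular, (3) holds.*

**PROOF.** Join the two parameter vectors by a straight line. Suppose first that $N\ge N_0$. The function $\chi$ is smooth and even with $\chi(0)=1$, so $\chi(v_i)-1=O^*(\nu_i^{-2})$. These bounds have a bounded sum. Also $\log\lambda_1$ and $\log\lambda_{N-1}$ are $O^*(1)$. Lemma 3.1 now shows that $\log(P/M)$ is Lipschitz along the line with constant $C$.

If $N<N_0$, then $P\ge c$ and $p_i\ge M\ge c$. The derivatives of $\log P$ and $\log M$ are then bounded by $C\sum_i\int|\dot f_i|\le C$.

When all the $\gamma_i$ are equal, $P=1/N!$ and $M=N^{-N}$, so $A_N=1$. Taking $\tilde\gamma_i=\gamma_1$ for all $i$ gives the second assertion. □

**REMARK 1.** The ratio need not tend to 1. Let $N=2n$, let the first $n$ distributions be exponential with rate $r$, and let the others have rate 1. With $a=n/r$, direct calculation gives

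$$
P=(n!)^{-2}\binom{a+n}{n}^{-1},\qquad M=\frac{a^an^n}{n^{2n}(a+n)^{a+n}}.
$$

Thus $A_N\to\{2/(1+r)\}^{1/2}$. The constant in Theorem 3.2 cannot be replaced by a sequence tending to zero.

**REMARK 2 (Grouped data).** The lower bound in (3) extends to every grouping. Let the categories have sizes $n_1,\dots,n_k$. Let $M^g$ be the maximized Dorfman–Alf likelihood, and let $P^g$ be the probability that the latent variables are ordered consistently with the categories. Then

$$
P^g\ge e^{-C}\,\frac{N^N}{N!}\prod_l\frac{n_l!}{n_l^{n_l}}\;M^g.
$$

To see this, divide fitted cell $l$ into $n_l$ intervals of unit mass for $\sum_if_i/p_i$. Here the sum is over the members of the category, and $p_i$ is the $F_i$-probability of the cell. The conditional probabilities of these intervals form a doubly stochastic matrix. Its permanent is at least $n_l!/n_l^{n_l}$ [Egorychev (1981), Falikman (1981)]. Now sum (3) over the consistent orderings, bounding each $M$ below by the value of $L$ at these cutpoints. We do not claim the other results of this paper for tied data.

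### 3.2. An asymptotic formula

**THEOREM 3.3.** *Under Condition A, formula (4) holds as $N\to\infty$, uniformly over $(\gamma_1,\dots,\gamma_N)\in\Gamma^N$.*

**PROOF.** It suffices to consider an arbitrary sequence of parameter vectors. Let $g_i$ be independent standard normal variables. Define $\zeta_{i_0}=0$ and $\zeta_{i+1}-\zeta_i=g_i/\sqrt{\kappa_{i+1}}$ for $1\le i\le N-2$. Put

$$
R^\circ(t)=\frac12\sum_i\big\{\alpha_i(t/\sqrt N+\zeta_i)^2+\beta_i(t/\sqrt N+\zeta_{i-1})^2\big\},\qquad Q^\circ=\int\mathrm E\,e^{-R^\circ(t)}dt,
$$

omitting the terms with coefficients $\alpha_N$ and $\beta_1$. By (9),

$$
\frac{(2\pi)^{(N-1)/2}}{\sqrt{\det J}}=\int e^{-y^TJy/2}dy=\frac{Q^\circ}{\sqrt N}\prod_{i=2}^{N-1}\Big(\frac{2\pi}{\kappa_i}\Big)^{1/2}.
$$

Since $\kappa_i=\lambda_{i-1}\lambda_i$, this says

$$
\Big(\frac{\lambda_1\lambda_{N-1}}N\Big)^{1/2}Q^\circ=\sqrt{2\pi}\;\frac{\lambda_1\cdots\lambda_{N-1}}{\sqrt{\det J}}. \tag{19}
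$$

We show that $Q-Q^\circ\to0$. By Donsker's theorem, the variables can be coupled so that

$$
\max_j\Big|\sum_{i\le j}(E_i-1-g_i)\Big|=o_p(\sqrt N).
$$

Fix $t$ and a small $\eta>0$. On the range $\nu_i>\eta N$, the sequence $1/\lambda_i$ has size and total variation $O(1/N)$, and $\kappa_{i+1}^{-1/2}=1/\lambda_i+O(N^{-2})$. Summation by parts in (16) gives, on this range,

$$
\max\big(|\xi_i-\zeta_i|+|\xi_i-\zeta_{i-1}|\big)=o_p(N^{-1/2}),\qquad \max|\xi_i|=O_p(N^{-1/2}).
$$

On the same range, $\alpha_i$ and $\beta_i$ both equal $\frac12V_i''(z_i)+O(1/N)$, and

$$
R_i(y)=\tfrac12V_i''(z_i)y^2+O(|y|/N+|y|^3).
$$

So the contributions of this range to $R(t)$ and $R^\circ(t)$ differ by $o_p(1)$. By (8), (10) and (17), the remaining terms have total $L_1$ norm at most $C\langle t\rangle^5\{\log(e/\eta)\}^{-\delta}$. Letting $\eta\to0$ shows that $R(t)-R^\circ(t)\to0$ in probability.

The bounds (18) hold for $R^\circ$ as well, by (10) and the same averaging argument. Dominated convergence gives $Q-Q^\circ\to0$, and hence $Q/Q^\circ\to1$. By (8), (14) and (19), we have proved (4) with $v_i$ in place of $u_i$.

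It remains to compare

$$
u_i=\int_{z_{i-1}}^{z_i}\frac{f_i}{F_i(1-F_i)}\,dx\qquad\text{and}\qquad v_i=-\int_{z_{i-1}}^{z_i}V_i'\,dx.
$$

Both are $O(1/\nu_i)$. So for any integer $j$, the indices with $\nu_i>j$ contribute at most $C/j$ to $\sum|\chi(u_i)-\chi(v_i)|$. By (5), $-V_\gamma'(x)$ converges uniformly as $x\to-\infty$, to a limit that is at least $c$. The ratio $f_\gamma/\{F_\gamma(1-F_\gamma)\}$ converges uniformly to the same limit. For fixed $i$ we have $z_i\to-\infty$, and therefore $u_i-v_i\to0$. For fixed $N-i$ we similarly have $u_i+v_i\to0$. Since $\chi$ is even, the proof is complete. □

The determinant in (4) resembles that in the modified profile likelihood of Barndorff-Nielsen (1983), although its dimension here is $N-1$. Given the fitted cutpoints, (4) takes $O(N)$ operations to evaluate.

## 4. Estimation and testing in transformation models

Let $Y_1,\dots,Y_N$ be independent, with

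$$
\Pr(Y_i\le y)=F_{\theta,w_i}(H(y)),\qquad F_{\theta,w}=F_{\gamma(\theta,w)}.
$$

Here $H$ is an unknown increasing homeomorphism from an interval onto $\mathbb R$, and the family satisfies Condition A. The covariates $w_i$ are nonrandom points of a compact metric space, and may depend on $N$. The parameter lies in a compact set $\Theta\subset\mathbb R^d$. For $\theta$ in a compact convex neighborhood $\Theta^+$ of $\Theta$, we assume that $\gamma(\theta,w)\in\Gamma$, and that $\gamma$ and its first two $\theta$-derivatives are jointly continuous.

Let $M_N(\theta)$ and $P_N(\theta)$ be (1) and (2) for the observed ordering. By Theorem 3.2, for every data set,

$$
\Big|\log\frac{M_N(\theta)}{M_N(\theta_1)}-\log\frac{P_N(\theta)}{P_N(\theta_1)}\Big|\le C|\theta-\theta_1|. \tag{20}
$$

Denote the true parameter by $\theta_0$. Constants may now depend on the model and on $\theta_0$, and in Theorem 4.3 on the sequence of designs. They do not depend on $N$ or $H$.

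**COROLLARY 4.1.** *For every $N$, $|\mathrm E\,\nabla\log M_N(\theta_0)|\le C$. If $w_1,w_2,\dots$ is a single sequence, then for $\theta\in\Theta$ and $x>0$,*

$$
\Pr\{M_N(\theta)\ge xM_N(\theta_0)\text{ for some }N\}\le e^{C|\theta-\theta_0|}/x.
$$

**PROOF.** The rank score has mean zero. The $\sigma$-fields generated by the ranks increase with $N$, so $P_N(\theta)/P_N(\theta_0)$ is a nonnegative martingale of mean one. Apply its maximal inequality and (20). □

Thus the $N-1$ cutpoints together produce only a bounded bias in the score.

For the asymptotic theory, suppose that the empirical distribution of the $w_i$ converges weakly to a law $\Pi$. We omit $\theta_0$ from subscripts and write $X_i=H(Y_i)$. Let $\mathcal H$ be the space of functions $a(w,x)$ that are square integrable for $f_w(x)\,dx\,\Pi(dw)$ and have mean zero given $w$. Its inner product is written $(\cdot,\cdot)$.

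Perturbing $H$ produces the scores $h'-V_w'h$, where $h$ is smooth with compact support. Let $\mathcal T$ be their closure in $\mathcal H$. Let $S$ be the score for $\theta$, let $S^*$ be its projection on $\mathcal T^\perp$, and let $I^*$ be the covariance matrix of $S^*$. This is the efficient information in the sense of Begun, Hall, Huang and Wellner (1983).

For continuous $\varphi$ and real $x$, define

$$
\bar\varphi(x)=\frac{\int\varphi(w)f_w(x)\,d\Pi}{\int f_w(x)\,d\Pi},\qquad \psi_{\varphi,x}(w,y)=\{\varphi(w)-\bar\varphi(x)\}\{1(y\le x)-F_w(x)\}.
$$

**LEMMA 4.2.** *For $a\in\mathcal H$, the following are equivalent:*

(i) *$a\in\mathcal T$;*

(ii) *$a$ is orthogonal to every $\psi_{\varphi,x}$;*

(iii) *there is a function $h$ such that $\int_{-\infty}^xaf_w\,dy=h(x)f_w(x)$ for $\Pi$-almost every $w$ and all $x$.*

**PROOF.** Write $B_w(x)=\int_{-\infty}^xaf_w\,dy$ and $h=\int B_w\,d\Pi/\int f_w\,d\Pi$. Then

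$$
(a,\psi_{\varphi,x})=\int\varphi(w)\{B_w(x)-h(x)f_w(x)\}\,d\Pi.
$$

With continuity in $x$, this shows that (ii) and (iii) are equivalent. Since $(h'-V_w'h)f_w=(hf_w)'$ and (ii) defines a closed set, (i) implies (ii).

Under (iii), $h$ is locally absolutely continuous, $h'$ is locally square integrable, and $a=h'-V_w'h$. The function $B_w$ vanishes at both ends of the line, and $f_w\asymp\min(F_w,1-F_w)$. Hardy's inequality in the variable $F_w(x)$ therefore gives $\int h^2f_w\le C\int a^2f_w$. Multiplying $h$ by a smooth cutoff function $k$ replaces $a$ by $ka+k'h$. This tends to $a$ in $\mathcal H$ as $k\uparrow1$ and $\sup|k'|\to0$. Mollifying $kh$ gives (i). □

**CONDITION B.** The design converges weakly to $\Pi$, $\theta_0$ is interior to $\Theta$, and $I^*$ is nonsingular. If $\theta\in\Theta^+$ and $F_{\theta,w}\circ g=F_{\theta_0,w}$ for some increasing homeomorphism $g$ and $\Pi$-almost every $w$, then $\theta=\theta_0$.

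Let $\hat\theta$ maximize $M_N$ over $\Theta$, let $\tilde\theta$ maximize $P_N$ over $\Theta$, and put $W_N=2\log\{M_N(\hat\theta)/M_N(\theta_0)\}$.

**THEOREM 4.3.** *Assume Conditions A and B.*

(a) *For all $N$ and all $x\ge0$,*

$$
\Pr(\sqrt N|\hat\theta-\theta_0|>x)\le Ce^{-cx^2},\qquad \Pr(W_N>x)\le C(1+x)^{d/2}e^{-x/2}.
$$

(b) *Under $\theta_N=\theta_0+u/\sqrt N$, for any fixed $u$ and any sequence of transformations,*

$$
\sqrt N(\hat\theta-\theta_N)\to_DN(0,I^{*-1}).
$$

*Thus $\hat\theta$ is regular and semiparametrically efficient.*

(c) *Under $\theta_0$, $W_N\to_D\chi^2_d$ and $\hat\theta-\tilde\theta=O_p(1/N)$.*

**PROOF.** We establish the required properties of

$$
Z_N(u)=P_N(\theta_0+u/\sqrt N)/P_N(\theta_0)
$$

and transfer them by (20). Step 2 follows the approach of Ibragimov and Has'minskii (1981). Step 3 uses the rank approximation argument of Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014).

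*Step 1. Rank statistics.* Let $r_i$ be the rank of $Y_i$. For continuous $\varphi$ and $0<t<1$, put

$$
\hat T=\frac1N\sum_i\varphi(w_i)1(r_i\le Nt),\qquad T_N(\theta)=\frac1N\sum_i\varphi(w_i)F_{\theta,w_i}(x_N(\theta)),
$$

where $x_N(\theta)$ solves $N^{-1}\sum_iF_{\theta,w_i}(x)=t$. The index sets $\{r_i\le Nt\}$ and $\{X_i\le x_N(\theta)\}$ are nested. Hoeffding's inequality, applied to the size of the second set and to the sum of $\varphi(w_i)$ over it, gives

$$
\Pr\nolimits_\theta\{|\hat T-T_N(\theta)|>y\}\le Ce^{-cNy^2}. \tag{21}
$$

The functions $T_N$ converge in $C^1(\Theta^+)$ to the corresponding function $T$ for the design $\Pi$. If $x=\lim x_N(\theta_0)$, implicit differentiation gives $\nabla T(\theta_0)=(S,\psi_{\varphi,x})$.

Write $\mathbb G_Na=N^{-1/2}\sum a(w_i,X_i)$. Under $\theta_0$,

$$
\sqrt N\{\hat T-T_N(\theta_0)\}=\mathbb G_N\psi_{\varphi,x}+o_p(1). \tag{22}
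$$

Indeed, let $\hat x$ be the $\lfloor Nt\rfloor$th order statistic of the $X_i$. Then $\hat x-x_N(\theta_0)=O_p(N^{-1/2})$, and

$$
\hat T-T_N(\theta_0)=\frac1N\sum_i\{\varphi(w_i)-\bar\varphi(x)\}\{1(X_i\le\hat x)-F_{w_i}(x_N(\theta_0))\}+O(1/N).
$$

Replacing $x_N(\theta_0)$ by $\hat x$ costs $o_p(N^{-1/2})$, because $\int\{\varphi-\bar\varphi(x)\}f_w(x)\,d\Pi=0$. A weighted empirical process with bounded weights and uniformly bounded densities is asymptotically equicontinuous [Shorack and Wellner (1986), Section 3.3]. So $\hat x$ may then be replaced by $x$, which proves (22).

*Step 2. Tail bounds.* By Lemma 4.2 and nonsingularity of $I^*$, the gradients $\nabla T(\theta_0)$ span $\mathbb R^d$ as $(\varphi,t)$ varies. By identifiability, each $\theta\ne\theta_0$ is separated from $\theta_0$ by some $T$. Compactness yields a finite vector of these functions with

$$
|T_N(\theta)-T_N(\theta_0)|\ge c|\theta-\theta_0|\quad\text{on }\Theta^+
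$$

for large $N$. By (21), there is a rank test of $\theta_0$ against $\theta$ with both error probabilities at most $Ce^{-cN|\theta-\theta_0|^2}$. The Hellinger affinity is at most the sum of the square roots of these probabilities. Hence $\mathrm EZ_N(u)^{1/2}\le Ce^{-c|u|^2}$, where enlarging $C$ covers small $N$. Since $\mathrm EZ_N(u)=1$, Hölder's inequality gives

$$
\mathrm EZ_N(u)^{1-\eta}\le Ce^{-c\eta|u|^2},\qquad 0<\eta\le1/2. \tag{23}
$$

The Hessian of $\log P_N$ is the conditional mean of $\sum\nabla^2_\theta\log f_{\theta,w_i}(X_i)$ given the ranks, plus a conditional covariance matrix. As $|\nabla_\theta^2\log f_{\theta,w}(x)|\le C\langle x\rangle$, (15) shows that the Hessian of $\log Z_N$ is bounded below by $-C$ times the identity, for every data set. Thus $\log Z_N(u)$ exceeds its average over a ball of radius $c$ about $u$ by at most $C$. By Jensen's inequality, whenever $\theta_0+u/\sqrt N\in\Theta$,

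$$
Z_N(u)^{1-\eta}\le C\int_{|v-u|\le c}Z_N(v)^{1-\eta}\,dv.
$$

Taking suprema over such $u$ and using (23), we obtain

$$
\mathrm E\sup_{|u|\ge x}Z_N(u)^{1/2}\le Ce^{-cx^2},\qquad \mathrm E\sup_uZ_N(u)^{1-\eta}\le C\eta^{-d/2}.
$$

By (20), $Z_N(\sqrt N(\hat\theta-\theta_0))\ge e^{-C}$ and $W_N\le2\sup\log Z_N+C$. Markov's inequality, with $\eta=1/(2+x)$ in the second bound, proves (a). The first bound in (a) also holds for $\tilde\theta$.

*Step 3. Finite-dimensional limits.* Fix $u$ and $\eta>0$. Choose a smooth $h$ with compact support such that $a=u^TS+h'-V_w'h$ is within $\eta$ of $u^TS^*$. By Lemma 4.2, we can also choose a finite linear combination $b$ of the $\psi_{\varphi,x}$ within $\eta$ of $u^TS^*$. By (22), some rank statistic $\hat b$ equals $\mathbb G_Nb+o_p(1)$.

Let $L_N$ be the likelihood ratio of the latent sample for the distributions $F_{\theta_N,w_i}(x+h(x)/\sqrt N)$ against $F_{w_i}$. The ranks do not depend on the transformation, so $Z_N(u)=\mathrm E(L_N\mid\text{ranks})$. Taylor expansion gives

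$$
\log L_N=\mathbb G_Na-\|a\|^2/2+o_p(1).
$$

Both $L_N$ and its limit in distribution have mean one, so $L_N$ is uniformly integrable.

The variable $K_N=\min\{\exp(\hat b-\|b\|^2/2),1/\eta\}$ is a function of the ranks. Therefore

$$
\mathrm E|Z_N(u)-K_N|\le\mathrm E|L_N-K_N|.
$$

By the joint central limit theorem for $\mathbb G_Na$ and $\mathbb G_Nb$, the right side has a limit that tends to zero with $\eta$. Apply this to finitely many values of $u$ at once. It shows that the finite-dimensional distributions of $\log Z_N$ converge to those of

$$
u^T\Delta-\tfrac12u^TI^*u,\qquad \Delta\sim N(0,I^*). \tag{24}
$$

*Step 4. Convergence of derivatives.* Take $h=0$, and let $I$ be the covariance matrix of $S$. On a fixed ball the latent likelihood ratio is

$$
\exp\{u^T\mathbb G_NS-\tfrac12u^TIu+e_N(u)\}.
$$

The $C^2$ norm of $e_N$ tends to zero in probability by the law of large numbers, and it is at most $CN^{-1}\sum\langle X_i\rangle$. Any fixed exponential moment of this average, or of $|\mathbb G_NS|$, is bounded for large $N$. So deleting $e_N$ changes the likelihood ratio by a function whose expected $C^2$ norm tends to zero. Conditioning on the ranks gives

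$$
Z_N(u)=e^{-u^TIu/2}\,\mathrm E(e^{u^T\mathbb G_NS}\mid\text{ranks})+o_p(1)\quad\text{in }C^2.
$$

The leading term has bounded expected $C^3$ norm, and so is tight in $C^2$. Hence $\log Z_N$ converges to (24) in distribution in $C^2$ on every ball.

By (20), the local log likelihood ratio of $M_N$ differs from $\log Z_N(u)$ by at most $C|u|/\sqrt N$. Put $\Delta_N=\nabla\log Z_N(0)$. Together with (a), we obtain

$$
\sqrt N(\hat\theta-\theta_0)=I^{*-1}\Delta_N+o_p(1),\qquad W_N=\Delta_N^TI^{*-1}\Delta_N+o_p(1).
$$

This gives the limit of $W_N$. Le Cam's third lemma, applied to the ranks, gives (b).

Finally, with probability arbitrarily close to one, both estimators lie in a ball of radius $O(N^{-1/2})$ about $\theta_0$ on which the Hessian of $\log P_N$ is at most $-cN$ times the identity. On that event, (20) and $M_N(\hat\theta)\ge M_N(\tilde\theta)$ give

$$
cN|\hat\theta-\tilde\theta|^2\le\log P_N(\tilde\theta)-\log P_N(\hat\theta)\le C|\hat\theta-\tilde\theta|.
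$$

This completes the proof of (c). □

**REMARK 3 (Regression).** The theorem applies to $H(Y)=\theta^Tw+\epsilon$ with normal, logistic or extreme value errors and bounded covariates, provided $\Pi$ is not concentrated on an affine hyperplane. Indeed, on the original latent scale, statement (iii) of Lemma 4.2 for $a=u^TS$ forces $u^Tw$ to be constant. A failure of identifiability forces $(\theta-\theta_0)^Tw$ to be constant. So Condition B holds.

## 5. The binormal ROC curve without grouping

In the binormal model the maximization need not be restricted to a compact set.

**COROLLARY 5.1.** *In the binormal model, let $n/m$ tend to a positive finite limit, and let $\theta_0=(\mu_0,\sigma_0)$ be any point of $\mathbb R\times(0,\infty)$. With probability tending to one, $M_N$ attains its maximum over $\mathbb R\times(0,\infty)$. Any maximizer satisfies Theorem 4.3(b), and the likelihood ratio statistic converges in distribution to $\chi_2^2$.*

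**PROOF.** Let $w$ indicate disease. The healthy latent distribution does not depend on $\theta$. This forces $g$ to be the identity in Condition B, and it forces $h=0$ in Lemma 4.2(iii) for $a=u^TS$. Hence Condition B holds on any compact rectangle in $\mathbb R\times(0,\infty)$ with $\theta_0$ in its interior. It remains to show that, with probability tending to one, the set $\{\theta:M_N(\theta)\ge M_N(\theta_0)\}$ lies in a fixed compact set.

At $\theta_0$, (6) and Lemma 2.1 give $p_i\ge ce^{-C\ell_i}/N$. By (8), $M_N(\theta_0)\ge(CN)^{-N}$.

Divide the ordered sample into three consecutive blocks of nearly equal size. Let block $j$ contain $m_j$ healthy and $n_j$ diseased subjects. With probability tending to one, under $\theta_0$ or $\theta_N$, all six counts exceed $cN$. For any $\theta$ and any cutpoints, let $F_j^*$ and $G_j^*$ be the healthy and diseased probabilities of the union of the cells in block $j$. The arithmetic–geometric mean inequality gives

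$$
L\le\prod_{j=1}^3\Big(\frac{F_j^*}{m_j}\Big)^{m_j}\Big(\frac{G_j^*}{n_j}\Big)^{n_j}\le(cN)^{-N}\Big\{\min_j\min(F_j^*,G_j^*)\Big\}^{cN}.
$$

So $L\ge M_N(\theta_0)$ implies that all six probabilities are bounded away from zero. On the normal scale, the two block boundaries $s_1<s_2$ are then bounded and bounded apart. The same is true of $(s_1-\mu)/\sigma$ and $(s_2-\mu)/\sigma$. This confines $(\mu,\sigma)$ to a fixed compact set. □

Merging a run of $k$ consecutive observations from the same population into one category multiplies (1) by $k^k$, whatever the value of $\theta$. Corollary 5.1 therefore applies to the estimator that Metz, Herman and Shen (1998) compute from such runs.
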